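\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{\sc On the number of Fourier coefficients needed for deconvolution and density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density estimators built on periodized Meyer wavelets see the sample only through its empirical Fourier coefficients. We ask how many of these coefficients are needed, and which ones. For direct estimation and for ordinary smooth deconvolution, we determine up to logarithmic factors the minimax $L^r$ risk over Besov balls when only $m$ empirical Fourier coefficients of a sample of size $n$ may be used. Besides the two classical rates and an approximation error, this risk contains a term depending on the product $nm$. As a consequence, the number of coefficients needed to retain the classical rate has a second elbow, inside the dense zone. The upper bound is attained by a thresholding estimator whose frequencies are drawn at random, without knowledge of the noise or of the smoothness. The lower bound holds for the exact values of the coefficients at arbitrary frequencies, and also for frequencies selected sequentially from a set of polynomial size. Its proof replaces Gaussian approximation by B\'ezout's theorem and a transportation inequality.
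\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent variables with an unknown density $f$ on $[0,1]$, and suppose that one observes
\[
Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\]
where the errors are iid, independent of the $X_i$'s, and of known law. Direct density estimation is the case $\epsilon_i=0$. Wavelet thresholding is near-minimax over Besov balls in both problems, see Donoho et al.\ (1996), Pensky and Vidakovic (1999) and Fan and Koo (2002).

Bigot (2009) pointed out that, with periodized Meyer wavelets, both the empirical wavelet coefficients and data-driven thresholds can be obtained from the numbers
\begin{equation}\label{eq:fourier}
\hat f^Y_\ell=\frac1n\sum_{k=1}^n e^{-2\pi i\ell Y_k},\qquad \ell\geq1 .
\end{equation}
He also showed that, for smooth enough densities, the resolution can be cut off earlier than was customary. His near-minimax estimator uses the first $O(n^{1/(2\nu+2)})$ frequencies, where $\nu$ is the degree of ill-posedness. Once these averages have been computed, the sample can be discarded. It is then natural to ask for the smallest number of them from which $f$ can still be estimated at the optimal rate.

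Our main result is that the minimax squared $L^r$ risk over a Besov ball $B^s_{p,q}$, among procedures that use $m$ of the coefficients (\ref{eq:fourier}), is up to logarithmic factors
\begin{equation}\label{eq:rho}
\rho(n,m)=n^{-\frac{2s}{2s+2\nu+1}}+n^{-\frac{2v}{2u+2\nu+1}}+m^{-2s}+(nm)^{-\frac{2v}{2u+2\nu+2}},
\qquad u=s-\frac1p,\quad v=u+\frac1r .
\end{equation}
This holds for all $m\geq1$, $1\leq p\leq r\leq\infty$ and $s>1/\min(p,2)$. The first two terms are the usual dense and sparse rates, and the third is the error of an $m$-term approximation. The fourth term splits the dense zone in two. In one part, $n^{1/(2s+2\nu+1)}$ frequencies are enough, as a count of the significant wavelet coefficients would suggest. In the other, every procedure needs a larger power of $n$.

Several lines of work are related to this question. The closest result that we know is due to Siegel (2025), who found nearly sharp bounds for recovering a Besov function from $m$ \emph{noiseless} Fourier coefficients. Random subsampling of dyadic bands is used there and in Adcock et al.\ (2017), and recovery guarantees for subsampled ill-posed problems are given by Alberti et al.\ (2025). Samples of the empirical characteristic function are the basic summary in compressive learning, for which Gribonval et al.\ (2021) give sufficient sizes. Quan and Lin (2022) determined the memory needed for one-pass regression under homogeneous smoothness, where only the classical rate and an approximation term compete. To our knowledge, neither the rate (\ref{eq:rho}) nor its second elbow has been obtained before.

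The first contribution of this paper is an estimator that satisfies an oracle inequality and attains (\ref{eq:rho}) adaptively. It thresholds Meyer wavelet coefficients which are reconstructed from random frequencies. The reconstruction is a variant of the iterated median schemes of Indyk and Kapralov (2014) and Nakos, Song and Wang (2019). Subsampling inflates the thresholds, an effect known as noise folding (Arias-Castro and Eldar, 2011).

The second and main contribution is the lower bound. It would be easy if the coefficients (\ref{eq:fourier}) were independent Gaussian variables of known variance. However, they are dependent, their joint law involves all the frequencies of $f$, and $m$ may be close to $n$. Moreover, an exact empirical mean can carry much more information than its expectation and variance suggest. If $\phi=(n+1)^{-k}$ on the $k$-th bin of a partition, the single number $n^{-1}\sum_i\phi(Y_i)$ determines the whole histogram. So the lower bound is false for general empirical means, and its proof must use a property of the Fourier system. We show that no such encoding is possible with trigonometric sums: their Jacobian and the B\'ezout bound on their fibres depend on the frequencies through the same factor, which cancels. We then show that a summary carrying little information cannot detect a randomly translated wavelet. This step follows the pattern of lower bounds under communication constraints (Shamir, 2014; Han, \"Ozg\"ur and Weissman, 2018). Its conclusion is analogous to the bounds for the needle problem in data streams (Lovett and Zhang, 2023; Braverman et al., 2024), although here the summary is real-valued and the convolved wavelet need not be localized.

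Section \ref{sec:wav} defines the admissible procedures and our estimator. Section \ref{sec:oracle} gives the oracle inequality. Section \ref{sec:minimax} contains the upper and lower bounds and their consequences for the two estimation problems. All proofs are in the Appendix.

\section{Estimation from a few Fourier coefficients}\label{sec:wav}

We identify $[0,1)$ with the circle $\TT$, and write $e_\ell(x)=e^{2\pi i\ell x}$ and $F_\ell=\langle F,e_\ell\rangle$. The symbol $\|\cdot\|_r$ is the $L^r(\TT)$ norm for functions and the $\ell^r$ norm for vectors. Let $h_\ell=\EE e^{-2\pi i\ell\epsilon_1}$. The variable $Y_1 \bmod 1$ has a density $f^Y$, which is an average of translates of $f$ and satisfies $f^Y_\ell=f_\ell h_\ell$.

\begin{ass}\label{ass}
For some $\nu\geq0$ and $C_{\min},C_{\max}>0$, one has $C_{\min}|\ell|^{-\nu}\leq|h_\ell|\leq C_{\max}|\ell|^{-\nu}$ for all $\ell\neq0$.
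\end{ass}

The direct problem corresponds to $h_\ell=1$ and $\nu=0$. Since $\hat f^Y_{-\ell}$ is the conjugate of $\hat f^Y_\ell$, only positive frequencies are counted.

\subsection{Meyer wavelets and their translates}

Let $\{1\}\cup\{\psi_{j,k}:j\geq0,\ 0\leq k<2^j\}$ be the periodized orthonormal basis generated by a Meyer wavelet in the Schwartz class. We use the following standard facts, see Meyer (1992) and Johnstone et al.\ (2004). One has $\psi_{j,k}=\psi_{j,0}(\cdot-k2^{-j})$. The numbers $\Psi_{j,\ell}=2^{j/2}\langle\psi_{j,0},e_\ell\rangle$ vanish outside $C_j=\{\ell:2^j/3<|\ell|<2^{j+2}/3\}$, and $\sum_j|\Psi_{j,\ell}|^2=1$ for $\ell\neq0$. Finally, for $1\leq r\leq\infty$,
\begin{equation}\label{eq:norms}
\Big\|\sum_kx_k\psi_{j,k}\Big\|_r\leq C2^{j(\frac12-\frac1r)}\|x\|_r,\qquad
2^{j(\frac12-\frac1r)}\big\|(\langle F,\psi_{j,k}\rangle)_k\big\|_r\leq C\|F\|_r .
\end{equation}

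To treat the levels separately, we use four translates of each level, in the spirit of Coifman and Donoho (1995). Put
\[
N_j=2^{j+2},\qquad \varphi_{j,k}=\tfrac12\psi_{j,0}(\cdot-k/N_j),\qquad\theta_{j,k}=\langle f,\varphi_{j,k}\rangle,\qquad0\leq k<N_j .
\]
Both inequalities (\ref{eq:norms}) remain true for the $\varphi_{j,k}$'s. For $x\in\RR^N$ and $-N/2<\ell\leq N/2$, let $(\cF x)_\ell=N^{-1/2}\sum_kx_ke^{-2\pi i\ell k/N}$. As $C_j\subset(-N_j/2,N_j/2)$, Plancherel's identity shows that the vectors $\theta_j=(\theta_{j,k})_k$ satisfy
\begin{equation}\label{eq:frame}
(\cF\theta_j)_\ell=\overline{\Psi_{j,\ell}}\,f_\ell,\qquad f=1+\sum_{j\geq0}\sum_k\theta_{j,k}\varphi_{j,k}.
\end{equation}
The usual unbiased estimator $\hat\theta_j\in\RR^{N_j}$ is defined by $(\cF\hat\theta_j)_\ell=\overline{\Psi_{j,\ell}}\,\hat f^Y_\ell/h_\ell$. Each entry of $\hat\theta_j$ involves the whole band $C_j$, whereas each entry of $\cF\hat\theta_j$ involves at most one frequency.

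\subsection{Designs}

Fix $\kappa\geq1$. A \emph{design of size $m$} uses a random seed independent of the data. From the seed, it chooses a set $\Gamma$ of at most $\max(m,n^\kappa)$ positive integers, of any magnitude. It then selects distinct frequencies $\ell_1,\dots,\ell_m\in\Gamma$, where $\ell_a$ is a measurable function of the seed and of $\hat f^Y_{\ell_1},\dots,\hat f^Y_{\ell_{a-1}}$. The design is \emph{non-sequential} if the frequencies depend on the seed only. In that case one may take $\Gamma=\{\ell_1,\dots,\ell_m\}$, so the frequencies are completely unrestricted.

An \emph{$m$-frequency estimator} is any measurable function of the seed and of the exact values $\hat f^Y_{\ell_1},\dots,\hat f^Y_{\ell_m}$. Probabilities and expectations are taken over both the sample and the seed.

\subsection{Thresholding from subsampled frequencies}

Let $n\geq4$, and define $j_1$ by $N_{j_1}\leq n<2N_{j_1}$. Set
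\[
T=\lceil\log n\rceil,\qquad R=\lceil24\log n\rceil,\qquad K=\Big\lfloor\frac{m}{144(j_1+1)TR}\Big\rfloor .
\]
If $K=0$ we take $\hat f_{n,m}=1$. Otherwise $K$ is of order $m/\log^3n$. For every $j\leq j_1$, $t\leq T$ and $a\leq R$, draw a list $\Omega_{j,t,a}$ of $144K$ integers, independently and uniformly in $(-N_j/2,N_j/2]$. Their non-zero absolute values, completed arbitrarily, form a non-sequential design of size $m$.

Let $H_K$ keep the $K$ entries of largest modulus of a vector (all of them if there are fewer) and set the others to zero. Starting from $b^0_j=0$, compute for $t=1,\dots,T$
\begin{equation}\label{eq:iter}
z^t_{j,k}=b^{t-1}_{j,k}+\mathop{\rm median}_{a\leq R}\ \mathrm{Re}\,\frac{\sqrt{N_j}}{144K}\sum_{\ell\in\Omega_{j,t,a}}(\cF\hat\theta_j-\cF b_j^{t-1})_\ell\,e^{2\pi i\ell k/N_j},
\qquad b^t_j=H_Kz^t_j .
\end{equation}
For each list, the sums for all $k$ are given by one fast Fourier transform. Define the thresholds
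\begin{equation}\label{eq:thr}
\tau_j=24\,\Delta_j\max\Big(1,\frac{N_j}K\Big)^{1/2},\qquad\Delta_j=\frac{\log n}{\sqrt n}\max_{\ell\in C_j}|h_\ell|^{-1}.
\end{equation}
The estimator $\hat f_{n,m}$ is the function
\[
1+\sum_{j=0}^{j_1}\sum_kb^T_{j,k}\mathbf 1_{\{|b^T_{j,k}|\geq\tau_j\}}\varphi_{j,k},
\]
with its values truncated to $[0,\log n]$. The design depends only on $n$ and $m$. In particular, the data can be summarized before the law of the errors is known.

\section{An oracle inequality}\label{sec:oracle}

Write $\sigma_K(x)_r=\|x-H_Kx\|_r$ for the best $K$-term error, and $\min(|x|,\tau)$ for the vector with entries $\min(|x_k|,\tau)$.

\begin{theo}\label{theo:oracle}
Suppose that no $h_\ell$ vanishes, that $K\geq1$ and that $\|f\|_\infty\leq\log n$. With probability at least $1-C/n$, for all $1\leq r\leq\infty$,
\begin{align*}
\|\hat f_{n,m}-f\|_r\leq{}&C\sum_{j\leq j_1}2^{j(\frac12-\frac1r)}\Big(\big\|\min(|\theta_j|,\tau_j)\big\|_r+\sigma_K(\theta_j)_r+K^{\frac1r-\frac12}\sigma_K(\theta_j)_2\Big)\\
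&+C\sum_{j>j_1}2^{j(\frac12-\frac1r)}\|\theta_j\|_r ,
\end{align*}
where $C$ depends only on the wavelet.
\end{theo}

The first term is the error of a keep-or-kill oracle at noise level $\tau_j$. Subsampling therefore has two costs, both confined to the levels with $N_j>K$. Only $K$ coefficients per level can be retained, and the variance of each one is multiplied by $N_j/K$. These costs produce the third and fourth terms of (\ref{eq:rho}).

\section{Minimax risk for a given number of frequencies}\label{sec:minimax}

For $A>0$, let $D^s_{p,q}(A)$ be the set of densities on $[0,1]$ such that the sequence
\[
2^{j(s+1/2-1/p)}\big\|(\langle f,\psi_{j,k}\rangle)_k\big\|_p,\qquad j\geq0,
\]
has $\ell^q$ norm at most $A$. Throughout this section Assumption \ref{ass} holds, and
\[
1\leq p\leq r\leq\infty,\qquad1\leq q\leq\infty,\qquad s>1/p',\quad\text{where }p'=\min(p,2).
\]
We recall that $u$, $v$ and $\rho$ are defined in (\ref{eq:rho}). The quantity of interest is
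\[
\mathcal R(n,m)=\inf_{\hat f}\sup_{f\in D^s_{p,q}(A)}\EE\|\hat f-f\|_r^2,
\]
where the infimum runs over all designs of size $m$ and all $m$-frequency estimators.

\begin{theo}\label{theo:upper}
There are constants $C$ and $n_0$ such that, for all $n\geq n_0$ and $m\geq1$,
\[
\sup_{f\in D^s_{p,q}(A)}\EE\|\hat f_{n,m}-f\|_r^2\leq C(\log n)^2\,\rho\Big(\frac n{\log^2n},\frac m{\log^3n}\Big).
\]
\end{theo}

\begin{theo}\label{theo:lower}
There are constants $c>0$ and $n_0$ such that, for all $n\geq n_0$ and $m\geq1$,
\[
\mathcal R(n,m)\geq c\,\rho(n,m\log^5n).
\]
\end{theo}

Thus $\hat f_{n,m}$, which does not depend on $s,p,q,r$ or $A$, is near-minimax for every budget $m$. A sequential design can gain at most a logarithmic factor over it.

Let $\alpha=\min\big(\frac s{2s+2\nu+1},\frac v{2u+2\nu+1}\big)$, so that $n^{-2\alpha}$ is the classical rate up to logarithms, and let $\delta=1/p-1/r$. The following corollary answers the question of the introduction.

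\begin{coro}\label{coro}
For $\mu>0$, one has $\mathcal R(n,\lceil n^\mu\rceil)=n^{-2\alpha+o(1)}$ if and only if $\mu\geq\mu^*$, where
\[
\mu^*=\begin{cases}
\dfrac1{2s+2\nu+1}&\text{if } s/r\geq(\nu+1)\delta,\\[10pt]
\dfrac{s(2u+2\nu+2)}{v(2s+2\nu+1)}-1&\text{if }(\nu+\frac12)\delta<s/r<(\nu+1)\delta,\\[10pt]
\dfrac1{2u+2\nu+1}&\text{if } s/r\leq(\nu+\frac12)\delta .
\end{cases}
\]
\end{coro}

The boundary $s/r=(\nu+\frac12)\delta$ is the familiar elbow between the dense and sparse zones. The boundary $s/r=(\nu+1)\delta$ is the second elbow. It lies where the first one would be if the degree of ill-posedness were $\nu+\frac12$, in agreement with the factor $N_j^{1/2}$ in (\ref{eq:thr}).

For comparison, the usual Meyer wavelet estimators computed from the frequencies $1,\dots,m$ are trigonometric polynomials of degree at most $m$. They are orthogonal to $\psi_{j,0}$ when $2^j\geq3m$, so by (\ref{eq:norms}) their maximal risk is at least $cm^{-2v}$, and they need $\mu\geq\alpha/v$. When $p<r$, this exponent is strictly larger than $\mu^*$ in the first two cases of Corollary \ref{coro}, and equal to $\mu^*$ in the third. Hence subsampling saves a power of $n$ throughout the dense zone, and no choice of frequencies does so in the sparse zone.

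We have not optimized the logarithmic factors. The upper bound is an average over a random design, and we make no claim that a deterministic design attains it.

\subsection{Consequences for direct density estimation}

Let $\nu=0$. For the quadratic risk, the first case of Corollary \ref{coro} always applies, because $s>1/p\geq2/p-1$. The critical number of frequencies is then $n^{1/(2s+1)}$. For $p=1$ and $s$ close to $1$, this is about $n^{1/3}$, against $n^{2/3}$ for the usual estimators.

The second elbow appears for stronger losses. For $p=1$ and $r=4$, the classical rate is $n^{-2s/(2s+1)}$ for all $s>3/2$, but $n^{1/(2s+1)}$ frequencies suffice only when $s\geq3$. For $3/2<s<3$ one finds $\mu^*=\frac{2s+3}{(4s-3)(2s+1)}$. As $s$ decreases to $3/2$, this tends to $1/2$, whereas $1/(2s+1)$ tends to $1/4$.

\subsection{Consequences for density deconvolution}

With noisy data, all three cases can occur for the quadratic risk. For Laplace errors ($\nu=2$), $p=1$ and $r=2$,
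\[
\mu^*=\frac1{2s+3}\ \text{ for }1<s\leq\tfrac52,\qquad
\mu^*=\frac5{(2s-1)(2s+5)}\ \text{ for }\tfrac52<s<3,\qquad
\mu^*=\frac1{2s+5}\ \text{ for }s\geq3 .
\]
In this example the estimator of Bigot (2009) uses about $n^{1/6}$ frequencies and is shown to be near-minimax for $s>3/2$. One has $\mu^*<1/6$ on all of that range.

\appendix
\section{Appendix}

The constants $c,C>0$ may change from line to line. They never depend on $n$, $m$, $f$ or the design. We write $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence and $I$ for mutual information. The inequalities of Pinsker, Le Cam and Fano and the Varshamov--Gilbert bound are used as in Tsybakov (2009, Chapter 2). Two further published results are needed.

\medskip\noindent
{\bf Restricted isometry} (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). Consider a set of $d\geq2$ integer frequencies, and let $U_1,\dots,U_L$ be iid uniform on $\TT$, with $L\geq Ck\log^4d$ for a universal constant $C$. With probability at least $1-d^{-\log^3d}$, every trigonometric polynomial $F$ using at most $k$ of these frequencies satisfies $L^{-1}\sum_i|F(U_i)|^2\geq\frac12\|F\|_2^2$.

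\medskip\noindent
{\bf Marton's inequality} (Marton, 1996; Boucheron, Lugosi and Massart, 2013, Section 8.2). Let $P$ be a product probability measure on a finite product of Polish spaces. Let $G$ be bounded and measurable, with $G(x)-G(x')\leq\sum_ka_k(x)\mathbf 1_{\{x_k\neq x'_k\}}$ for all $x,x'$, where the $a_k\geq0$ are measurable and $\sum_ka_k(x)^2\leq\sigma^2$. Then $|\EE_QG-\EE_PG|\leq\sigma\sqrt{2\KL(Q,P)}$ for every probability measure $Q$.

\subsection{Technical lemmas}

The first two lemmas serve for the upper bounds.

\begin{lemma}\label{lem:select}
For real vectors $x,z$ of the same length and $1\leq r\leq\infty$,
\begin{equation}\label{eq:select}
\|H_Kz-x\|_r\leq\sigma_K(x)_r+3K^{1/r}\|z-x\|_\infty .
\end{equation}
Let $\tilde x$ be obtained from $H_Kz$ by setting to zero the entries of modulus less than $\tau$. If $\|z-x\|_\infty\leq\tau/4+\varepsilon$ with $\varepsilon\geq0$, then
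\[
\|\tilde x-x\|_r\leq3\|\min(|x|,\tau)\|_r+\sigma_K(x)_r+10K^{1/r}\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $J$ and $J^*$ be the sets of indices kept by $H_K$ in $z$ and in $x$. Match each $k\in J^*\setminus J$ with a different $k'\in J\setminus J^*$. Since $|z_k|\leq|z_{k'}|$, one has $|x_k|\leq|x_{k'}|+2\|z-x\|_\infty$. So the restriction of $x$ to the complement of $J$ has norm at most $\sigma_K(x)_r+2K^{1/r}\|z-x\|_\infty$. Adding the error on $J$ gives (\ref{eq:select}).

If $\varepsilon>\tau/4$, the second claim follows from (\ref{eq:select}) and $\|\tilde x-H_Kz\|_r\leq K^{1/r}\tau$. Otherwise $\|z-x\|_\infty\leq\tau/2$, and there are two cases. If at most $K$ entries of $z$ have modulus at least $\tau$, then $\tilde x$ is the hard thresholding of $z$, and $|\tilde x_k-x_k|\leq\frac32\min(|x_k|,\tau)$ for all $k$. If there are more, then $\tilde x=H_Kz$ and $\|\min(|x|,\tau)\|_r\geq K^{1/r}\tau/2$, so (\ref{eq:select}) again gives the claim.
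\end{proof}

\begin{lemma}\label{lem:sup}
Under the conditions of Theorem \ref{theo:oracle}, with probability at least $1-C/n$,
\[
\|z^T_j-\theta_j\|_\infty\leq\frac{\tau_j}4+\frac{\sigma_K(\theta_j)_2}{3\sqrt K}\qquad\text{for all }j\leq j_1 .
\]
\end{lemma}

\begin{proof}
Condition on the sample and on the lists used before round $t$, and put $d_t=\|\hat\theta_j-b^t_j\|_2$. By Fourier inversion and Parseval's identity, each of the $R$ independent terms under the median in (\ref{eq:iter}) has mean $\hat\theta_{j,k}-b^{t-1}_{j,k}$ and variance at most $d_{t-1}^2/(144K)$. It deviates from its mean by more than $d_{t-1}/(6\sqrt K)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\leq n^{-3}$. There are at most $2nT$ triples $(j,k,t)$. Hence, with probability at least $1-C/n$, for all $j$ and $t$,
\[
\|z^t_j-\hat\theta_j\|_\infty\leq\frac{d_{t-1}}{6\sqrt K},\qquad d_t\leq\sigma_K(\hat\theta_j)_2+\frac{d_{t-1}}2,
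\]
where the second bound comes from (\ref{eq:select}). By iteration,
\begin{equation}\label{eq:sup}
\|z^T_j-\hat\theta_j\|_\infty\leq\frac{\sigma_K(\hat\theta_j)_2+2^{-T}\|\hat\theta_j\|_2}{3\sqrt K}.
\end{equation}

Let $\lambda_j=\max_{C_j}|h_\ell|^{-1}$. The variable $\hat\theta_{j,k}$ is the empirical mean of a periodic function with $L^2$ norm at most $\lambda_j$ and supremum at most $\lambda_j\sqrt{N_j}\leq\lambda_j\sqrt n$. As $f^Y\leq\log n$, Bernstein's inequality gives $|\hat\theta_{j,k}-\theta_{j,k}|\leq(\sqrt6+2)\Delta_j\leq5\Delta_j$, except with probability at most $2n^{-3}$. Hoeffding's inequality gives $|\hat f^Y_\ell-f^Y_\ell|\leq n^{-1/2}\log n$ for all $1\leq\ell\leq n$, except with probability at most $4ne^{-(\log n)^2/4}$. On this last event $\|\hat\theta_j-\theta_j\|_2\leq\sqrt{N_j}\Delta_j$, so that $\sigma_K(\hat\theta_j)_2\leq\sigma_K(\theta_j)_2+\sqrt{N_j}\Delta_j$. Finally, $2^{-T}\|\hat\theta_j\|_2\leq n^{-1/2}\lambda_j\sqrt{N_j}\leq\sqrt{N_j}\Delta_j$. The result follows from (\ref{eq:sup}), since $5\Delta_j+\frac23\sqrt{N_j/K}\,\Delta_j\leq\tau_j/4$.
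\end{proof}

The next lemma is the reason why exact Fourier coefficients carry a limited amount of information. From now on,
\[
L=m\lceil\log^5n\rceil,\qquad\Phi_\Omega(y)=(\cos2\pi\ell_ay,\ \sin2\pi\ell_ay)_{a\leq m}\in\RR^{2m}\quad\text{for }\Omega=(\ell_1,\dots,\ell_m).
\]

\begin{lemma}\label{lem:bezout}
Let $n$ be large enough, depending only on $\kappa$, and let $\Gamma$ be a set of positive integers with $m\leq\#\Gamma\leq n^\kappa$. There is a set $\mathcal U\subset\TT^L$ of measure at least $1-n^{-3}$ with the following property. If $(U_1,\dots,U_L)$ is uniform on $\mathcal U$, then for every $m$-tuple $\Omega$ of distinct elements of $\Gamma$, the vector $Z_\Omega=\sum_{i\leq L}\Phi_\Omega(U_i)$ has a density $q_\Omega\leq L^{2m}$ on $\RR^{2m}$.
\end{lemma}

\begin{proof}
Enlarge $\Gamma$ to have $\lfloor n^\kappa\rfloor$ elements, and let $\mathcal U$ be the restricted isometry event for the frequencies $\pm\Gamma$ and $k=2m$. Fix $\Omega$, and let $M$ be the $L\times2m$ matrix with rows $\Phi_\Omega(U_i)$. On $\mathcal U$, all eigenvalues of $M^\top M$ are at least $L/4$. The Cauchy--Binet formula gives $\sum_J(\det M_J)^2\geq(L/4)^{2m}$, where $J$ runs over the sets of $2m$ rows. There are at most $L^{2m}/2$ such sets. Therefore $\mathcal U$ is covered by the sets $\mathcal U_J=\{|\det M_J|\geq4^{-m}\}$.

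Fix $J$ and the coordinates outside $J$. On $\mathcal U_J$, the map $(U_i)_{i\in J}\mapsto Z_\Omega$ has a Jacobian of modulus
\[
|\det M_J|\prod_a(2\pi\ell_a)^2\geq\pi^{2m}\prod_a\ell_a^2 .
\]
To count the preimages of a point, use the $4m$ unknowns $c_i=\cos2\pi U_i$ and $s_i=\sin2\pi U_i$, $i\in J$. A preimage satisfies the $2m$ quadratic equations $c_i^2+s_i^2=1$. For each $a$, it also satisfies two equations of degree $\ell_a$, which prescribe the real and imaginary parts of $\sum_{i\in J}(c_i+\sqrt{-1}\,s_i)^{\ell_a}$. A preimage in $\mathcal U_J$ is a nonsingular solution of this polynomial system, hence an isolated complex solution. By B\'ezout's theorem, there are at most $4^m\prod_a\ell_a^2$ of them.

By the area formula and Fubini's theorem, for every Borel set $E\subset\RR^{2m}$, the set $\mathcal U_J\cap\{Z_\Omega\in E\}$ has measure at most
\[
\frac{4^m\prod_a\ell_a^2}{\pi^{2m}\prod_a\ell_a^2}\,|E|\leq|E| .
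\]
It remains to sum over $J$ and to divide by $|\mathcal U|\geq1/2$.
\end{proof}

A vector of $L$ points uniformly distributed on $\mathcal U$ will be called a \emph{mask}. The last lemma concerns an integer $N\leq n$, a number $\eta>0$ and a real trigonometric polynomial $g$ such that
\begin{equation}\label{eq:g}
g_\ell=0\text{ unless }0<|\ell|\leq N,\qquad\max_\ell|g_\ell|\leq\eta,\qquad N\eta\leq(\log n)^{-2}.
\end{equation}
Let $\mathsf P$ and $\mathsf P_t$ be the laws of the Poisson processes on $\TT$ with intensities $N$ and $N(1+g(\cdot-t))$, and let $D=\lceil\log n\rceil$.

\begin{lemma}\label{lem:poisson}
For $n$ large enough, there are laws $P$ and $P_t=\Lambda_tP$, $t\in\TT$, carried by configurations of at most $ND$ points, such that $\Lambda_t\geq1/6$, $\TV(P,\mathsf P)+\TV(P_t,\mathsf P_t)\leq Cn^{-3}$, and for every law $Q\ll P$
\begin{equation}\label{eq:transport}
\int_0^1(\EE_Q\Lambda_t-1)^2dt\leq CD^2N\eta^2\,\KL(Q,P).
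\end{equation}
\end{lemma}

\begin{proof}
One has $\|g\|_\infty\leq\sum|g_\ell|\leq2N\eta$ and $\|g\|_2^2\leq2N\eta^2$. Let $\gamma=\log(1+g)$ and, for a configuration $\xi$, let $\cL_t(\xi)=\sum_{y\in\xi}\gamma(y-t)$. Since $\int g=0$, we have $d\mathsf P_t/d\mathsf P=e^{\cL_t}$.

\emph{Truncation.} Divide $\TT$ into $N$ arcs $I_k$ of equal length. Let $E$ be the event that each arc contains at most $D$ points. Under $\mathsf P$ or $\mathsf P_t$, its complement has probability at most $N2^D/D!=o(n^{-3})$. Next let $\lambda=\pm(4N\eta)^{-1}$, so that $|\lambda\gamma|\leq1$. With $\varrho=1$ under $\mathsf P$ and $\varrho=1+g$ under $\mathsf P_t$, one has $|\int\gamma\varrho|+\int\gamma^2\varrho\leq C\|g\|_2^2$, and so
\[
\log\EE e^{\lambda\cL_t}=N\int(e^{\lambda\gamma}-1)\varrho\leq N\lambda\int\gamma\varrho+N\lambda^2\int\gamma^2\varrho\leq C .
\]
Thus $|\cL_t|>1$ has probability at most $Ce^{-(\log n)^2/4}$. It follows that $E_t=E\cap\{|\cL_t|\leq1\}$ has probability at least $1-n^{-3}$ under both laws.

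Let $\chi(x)$ be equal to $e^{-1}$ for $x\leq-1$, to $e^x$ for $|x|\leq1$ and to $ex$ for $x\geq1$. This function is convex and $e$-Lipschitz, and $e^{-1}\leq\chi(x)\leq1+e^x$. Define
\[
P=\mathsf P(\,\cdot\mid E),\qquad c_t=\EE_P\chi(\cL_t),\qquad\Lambda_t=\chi(\cL_t)/c_t .
\]
The measure $\mathbf 1_E\chi(\cL_t)\mathsf P$ coincides with $\mathsf P_t$ on $E_t$, and has mass at most $2n^{-3}$ outside $E_t$. This gives the total variation bounds and $c_t=1+O(n^{-3})$, hence also $\Lambda_t\geq1/6$.

\emph{A sampling inequality.} The Fourier coefficients of $g^a$ vanish for $|\ell|>aN$ and are bounded by $\eta(2N\eta)^{a-1}$. Expanding the logarithm yields $|\gamma_\ell|\leq2\eta$ and $|\ell\gamma_\ell|\leq2N\eta$. Hence, for every real $\phi\in L^2(\TT)$, the function $F=\phi*\gamma$ satisfies
\begin{equation}\label{eq:sampling}
\sum_k\sup_{I_k}F^2\leq2N\|F\|_2^2+\frac2N\|F'\|_2^2\leq CN\eta^2\|\phi\|_2^2 .
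\end{equation}

\emph{Transportation.} Let $\phi\geq0$ with $\|\phi\|_2\leq1$, and put $G(\xi)=\int\phi(t)\chi(\cL_t(\xi))dt$. Let $F_\xi$ be the convolution of $\gamma$ with $t\mapsto\phi(t)\chi'(\cL_t(\xi))$, where $\chi'$ is the right derivative. By convexity, for $\xi,\xi'\in E$,
\[
G(\xi)-G(\xi')\leq\sum_{y\in\xi}F_\xi(y)-\sum_{y\in\xi'}F_\xi(y)\leq\sum_k2D\sup_{I_k}|F_\xi|\,\mathbf 1_{\{\xi\cap I_k\neq\xi'\cap I_k\}} .
\]
Under $P$ the restrictions $\xi\cap I_k$ are independent. Marton's inequality and (\ref{eq:sampling}) therefore give $|\EE_QG-\EE_PG|\leq CD\eta\sqrt{N\,\KL(Q,P)}$. Now $\EE_QG-\EE_PG=\int\phi(t)c_t(\EE_Q\Lambda_t-1)dt$. Taking $\phi$ proportional to the positive part, and then to the negative part, of $\EE_Q\Lambda_t-1$ proves (\ref{eq:transport}).
\end{proof}

\subsection{Proof of Theorem \ref{theo:oracle}}

On the event of Lemma \ref{lem:sup}, apply Lemma \ref{lem:select} with $x=\theta_j$, $z=z^T_j$, $\tau=\tau_j$ and $\varepsilon=\sigma_K(\theta_j)_2/(3\sqrt K)$. Then sum over the levels, using (\ref{eq:frame}) and (\ref{eq:norms}). Since $0\leq f\leq\log n$, the final truncation cannot increase the error. \hfill$\Box$

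\subsection{Proof of Theorem \ref{theo:upper}}

Let $f\in D^s_{p,q}(A)$. The vector $\theta_j$ depends only on the levels $j-1$, $j$ and $j+1$ of the orthonormal expansion of $f$. So (\ref{eq:norms}) and H\"older's inequality give
\[
\|\theta_j\|_p\leq C2^{-j(u+1/2)},\qquad\|\theta_j\|_{p'}\leq C2^{-j(s+1/2-1/p')},\qquad\|f\|_\infty\leq C .
\]
The theorem is trivial if $K=0$. Otherwise Theorem \ref{theo:oracle} applies for large $n$. Its exceptional event contributes at most $C(\log n)^2/n$ to the risk, and the sum over $j>j_1$ is at most $Cn^{-v}$. Both are within the claimed bound.

The $K$-term errors vanish when $N_j\leq K$. By Stechkin's inequality $\sigma_K(x)_r\leq K^{1/r-1/p'}\|x\|_{p'}$, valid for all $r\geq p'$, their total contribution is at most
\[
CK^{1/r-1/p'}\sum_{j:N_j>K}2^{-j(s-1/p'+1/r)}\leq CK^{-s}.
\]

It remains to bound $a_j=2^{j(1/2-1/r)}\|\min(|\theta_j|,\tau_j)\|_r$. Put $\bar n=n/\log^2n$ and
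\[
b(x)=\bar n^{-1/2}x^{\nu+1/2}\max(1,x/K)^{1/2},\qquad G(x)=b(x)^{1-p/r}x^{-sp/r},
\]
with $p/r=0$ when $r=\infty$. Then $2^{j/2}\tau_j\leq Cb(2^j)$. The norm in $a_j$ is bounded by each of $N_j^{1/r}\tau_j$, $\tau_j^{1-p/r}\|\theta_j\|_p^{p/r}$ and $\|\theta_j\|_p$, so that
\[
a_j\leq C\min\big(b(2^j),\,G(2^j),\,2^{-jv}\big).
\]
Define $1\leq x_0\leq x_1$ by $b(x_0)=x_0^{-s}$ and $b(x_1)=x_1^{-u}$. Then $G(x_0)=x_0^{-s}$ and $G(x_1)=x_1^{-v}$. Moreover $\log G$ is a convex function of $\log x$. Using the three bounds respectively for $2^j\leq x_0$, for $x_0\leq2^j\leq x_1$ and for $2^j\geq x_1$, we obtain $a_j\leq C\max(x_0^{-s},x_1^{-v})$ for all $j$. Finally,
\[
x_1=\min\Big(\bar n^{\frac1{2u+2\nu+1}},(\bar nK)^{\frac1{2u+2\nu+2}}\Big),\qquad
x_0=\min\Big(\bar n^{\frac1{2s+2\nu+1}},(\bar nK)^{\frac1{2s+2\nu+2}}\Big)\geq\min\Big(\bar n^{\frac1{2s+2\nu+1}},K\Big).
\]
Hence $a_j^2\leq C\rho(\bar n,K)$. As there are $O(\log n)$ levels, the theorem follows. \hfill$\Box$

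\subsection{Proof of Theorem \ref{theo:lower}}

We bound Bayes risks for priors that do not depend on the design, so the seed may be fixed. All observations are reduced modulo 1. If $\Omega$ is the tuple of selected frequencies, the estimator is a function of
\[
S=\sum_{i\leq n}\Phi_\Omega(Y_i)\in\RR^{2m},
\]
which depends only on the unordered sample. We begin with the following proposition.

\begin{prop}\label{prop}
Let $g$ satisfy (\ref{eq:g}) with $8L\leq N\leq n$. Let $\mathbb S$ and $\mathbb S_t$ be the laws of $S$ when the observations have density $1$ and $1+\frac12g(\cdot-t)$ respectively. Then, uniformly in $m$, $N$, $g$ and the design,
\[
\int_0^1\TV(\mathbb S,\mathbb S_t)\,dt\leq C\big(nm\eta^2\log^3n\big)^{1/2}+o(1)\qquad\text{as }n\to\infty .
\]
\end{prop}

\begin{proof}
\emph{Step 1: a representation of the sample.} A sample from $1+\frac12g(\cdot-t)$ consists of $n_1\sim\mathrm{Bin}(n,1/2)$ points with density $1+g(\cdot-t)$ and $n-n_1$ uniform points. Let $B=\lceil n/N\rceil$, so that $BL\leq n/4$. Independently of $n_1$ and of each other, take
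\begin{itemize}
\item $B$ batches $\xi_1,\dots,\xi_B$ with law $\mathsf P_t$, each listed in random order;
\item $B$ blocks of $L$ uniform points;
\item a reserve of $n$ uniform points.
\end{itemize}
Form a sample from the first $n_1$ points of the concatenated batches (all of them if there are fewer), all the blocks, and the first $(n-n_1-BL)_+$ points of the reserve. With probability $1-o(1)$ one has $n_1\leq3n/4\leq\sum_b\#\xi_b$. Given any such values of $n_1$ and of the batch sizes, this sample has the required conditional law. Its law is therefore within $o(1)$ of the true one in total variation. The same construction with $\mathsf P$ in place of $\mathsf P_t$ represents the uniform sample.

Now replace the blocks by masks, and $\mathsf P,\mathsf P_t$ by $P,P_t$. By Lemmas \ref{lem:bezout} and \ref{lem:poisson}, this costs at most $CBn^{-3}$ in total variation. We work from now on in this modified model.

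\emph{Step 2: an enlarged observation.} Let $\zeta$ consist of $n_1$, the batch sizes and the reserve. For a tuple $\Omega$, let $V_{b,\Omega}$ be the sum of $\Phi_\Omega$ over the points of batch $b$ that are used. It is a function of $\zeta$ and of the ordered batch $b$. Let $Z_{b,\Omega}$ be the sum of $\Phi_\Omega$ over the $b$-th mask. Run the design on the sample, let $\Omega$ be the selected tuple, and put
\[
W_b=V_{b,\Omega}+Z_{b,\Omega},\qquad W=(W_1,\dots,W_B),\qquad\Pi=(\zeta,W).
\]
The frequency $\ell_a$ is determined recursively by $\zeta$ and the first $2(a-1)$ coordinates of the $W_b$'s. This defines a measurable map $\Omega(\zeta,w)$, and shows that $S$ is a function of $\Pi$. By induction on $a$, the design selects a given tuple $\Omega_0$ if and only if $\Omega(\zeta,(V_{b,\Omega_0}+Z_{b,\Omega_0})_b)=\Omega_0$. Summing over the finitely many $\Omega_0$, we find that, given $\zeta$ and the ordered batches, $W$ has density
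\begin{equation}\label{eq:product}
w\mapsto\prod_{b=1}^Bq_{\Omega(\zeta,w)}\big(w_b-V_{b,\Omega(\zeta,w)}\big)\leq L^{2mB}.
\end{equation}

This has two consequences when the batches have law $P$. First, for fixed $(\zeta,w)$, each factor in (\ref{eq:product}) involves a single batch, and so does each constraint on a batch size. Hence the batches are conditionally independent given $\Pi$. Second, the differential entropy of $W$ given $\zeta$ and the ordered batches is at least $-2mB\log L$, while $W$ lies in a cube of side $2ND+2L$. Adding the entropy of the batch sizes, and using the independence of the batches, we get
\begin{equation}\label{eq:info}
\sum_bI(\xi_b;\Pi)\leq I(\xi_1,\dots,\xi_B;\Pi)\leq B\log(ND+1)+2mB\log\big(L(2ND+2L)\big)\leq CBm\log n .
\end{equation}

\emph{Step 3: averaging over the translation.} Let $P^\Pi$ and $P^\Pi_t$ be the laws of $\Pi$ when the batches have law $P$ and $P_t$. Expectations below refer to the first case. By conditional independence,
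\[
\frac{dP_t^\Pi}{dP^\Pi}=\EE\Big[\prod_b\Lambda_t(\xi_b)\Bigm|\Pi\Big]=\prod_b\lambda_{b,t},\qquad\lambda_{b,t}=\EE[\Lambda_t(\xi_b)\mid\Pi].
\]
Each $\lambda_{b,t}$ has mean one and is at least $1/6$. Since $-\log x\leq1-x+(1-x)^2/x$,
\[
\KL(P^\Pi,P_t^\Pi)=-\sum_b\EE\log\lambda_{b,t}\leq6\sum_b\EE(\lambda_{b,t}-1)^2 .
\]
Integrate in $t$, and apply (\ref{eq:transport}) to the conditional law of $\xi_b$ given $\Pi$. With (\ref{eq:info}) and $BN\leq2n$, this gives
\[
\int_0^1\KL(P^\Pi,P_t^\Pi)\,dt\leq CD^2N\eta^2\sum_bI(\xi_b;\Pi)\leq Cnm\eta^2\log^3n .
\]
The inequalities of Pinsker and Jensen conclude the proof.
\end{proof}

We now show that $\mathcal R(n,m)$ is at least a constant times each of the four terms of $\rho(n,L)$, which proves the theorem. Below, $c_0>0$ is a small enough constant.

\medskip\noindent
\emph{The second term.} Let $f_t=1+c_02^{-j(u+1/2)}\psi_{j,0}(\cdot-t)$. The wavelet coefficients of $\psi_{j,0}(\cdot-t)$ vanish outside the levels $j-1,j,j+1$, and by (\ref{eq:norms}) they have $\ell^p$ norm at most $C$. Also $\|f_t-1\|_\infty\leq Cc_0$. Hence $f_t\in D^s_{p,q}(A)$ for all $t$, and $\|f_t-1\|_r\geq c2^{-jv}$. Writing $\mathbb S$ and $\mathbb S_t$ for the laws of $S$ under the densities $1$ and $f_t$, Le Cam's inequality gives
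\begin{equation}\label{eq:lecam}
\EE_1\|\hat f-1\|_r^2+\int_0^1\EE_{f_t}\|\hat f-f_t\|_r^2\,dt\geq c2^{-2jv}\Big(1-\int_0^1\TV(\mathbb S,\mathbb S_t)\,dt\Big).
\end{equation}
Let $m_0=n^{1/(2u+2\nu+1)}$ and take $m_0\leq2^j<2m_0$. The divergence between the two samples is at most $n\|f_t^Y-1\|_2^2\leq Cc_0^2$. So the total variation is at most $1/2$, and $\mathcal R(n,m)\geq cm_0^{-2v}$.

\medskip\noindent
\emph{The fourth term.} This term equals $x^{-2v}$, where
\[
x=(nL)^{\beta}=m_0^{1-\beta}L^\beta,\qquad\beta=\frac1{2u+2\nu+2}<\frac12 .
\]
If $64L>m_0$, then $x\geq m_0/8$ and the previous bound suffices. Otherwise $8L\leq x\leq m_0$. Choose $j$ so that $N=2^{j+1}\in[x,2x)$. Then $N\leq n$ for large $n$, because $u>0$. One has $f_t^Y=1+\frac12g(\cdot-t)$, where the spectrum of $g$ lies in $C_j$ and, by Assumption \ref{ass},
\[
|g_\ell|\leq\eta:=CN^{-(u+\nu+1)} .
\]
Since $N\geq n^\beta$, condition (\ref{eq:g}) holds for large $n$. Moreover $nm\eta^2\log^3n\leq Cm(\log n)^3/L\to0$. Proposition \ref{prop} and (\ref{eq:lecam}) give $\mathcal R(n,m)\geq cx^{-2v}$.

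\medskip\noindent
\emph{The first term.} For $2^j\geq8$, take at least $2^{2^j/8}$ vectors in $\{0,1\}^{2^j}$ at mutual Hamming distance at least $2^j/8$, and let $\omega$ be uniform among them. The functions
\[
f_\omega=1+c_02^{-j(s+1/2)}\sum_k\omega_k\psi_{j,k}
\]
belong to $D^s_{p,q}(A)$, are at least $1/2$, and are $c2^{-js}$-separated in $L^r$ by (\ref{eq:norms}). One has $I(\omega;S)\leq n\max_\omega\|f^Y_\omega-1\|_2^2\leq Cc_0^2n2^{-2j(s+\nu)}$. For the smallest $j$ with $2^j\geq n^{1/(2s+2\nu+1)}$, this is at most $Cc_0^22^j$. Fano's inequality gives $\mathcal R(n,m)\geq cn^{-2s/(2s+2\nu+1)}$.

\medskip\noindent
\emph{The third term.} If $4L>n$, the previous bound suffices. Otherwise use the same family with $L\leq2^j<2L$. Since $f^Y_\omega\geq1/2$, the sample consists of $n_1\sim\mathrm{Bin}(n,1/2)$ points with density $2f^Y_\omega-1$ and $n-n_1$ uniform points. Replace $n_1$ by $\min(n_1,n-L)$, and $L$ of the uniform points by a mask. This changes the law of the sample by $o(1)$ in total variation, uniformly in $\omega$. As in (\ref{eq:product}), the density of $S$ given $\omega$ and the other points is now at most $L^{2m}$. Since $S\in[-n,n]^{2m}$, in the modified model
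\[
I(\omega;S)\leq2m\log(2nL)=o(2^j).
\]
By Fano's inequality, every guess of $\omega$ from $S$ fails with probability $1-o(1)$, and this remains true in the original model. Hence $\mathcal R(n,m)\geq cL^{-2s}$. \hfill$\Box$

\subsection{Proof of Corollary \ref{coro}}

By Theorems \ref{theo:upper} and \ref{theo:lower}, $\mathcal R(n,\lceil n^\mu\rceil)=n^{o(1)}\rho(n,n^\mu)$. This equals $n^{-2\alpha+o(1)}$ if and only if
\[
\mu\geq\max\Big(\frac\alpha s,\ \frac{\alpha(2u+2\nu+2)}v-1\Big).
\]
Since $s-v=\delta$ and $v-u=1/r$, for every $a>0$ the inequality $s/(s+a)\leq v/(u+a)$ is equivalent to $s/r\geq a\delta$. The choice $a=\nu+\frac12$ decides which expression gives $\alpha$. If $\alpha=v/(2u+2\nu+1)$, the second entry of the maximum equals $1/(2u+2\nu+1)$, and it dominates because $v\leq s$. If $\alpha=s/(2s+2\nu+1)$, the first entry dominates exactly when the inequality holds with $a=\nu+1$. \hfill$\Box$

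\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adcock, B., Hansen, A. C., Poon, C. and Roman, B. (2017). Breaking the coherence barrier: a new theory for compressed sensing. \emph{Forum Math. Sigma}, 5, e4.
\item Alberti, G. S., Felisi, A., Santacesaria, M. and Trapasso, S. I. (2025). Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI. arXiv:2501.01929.
\item Arias-Castro, E. and Eldar, Y. C. (2011). Noise folding in compressed sensing. \emph{IEEE Signal Process. Lett.}, 18, 478--481.
\item Bigot, J. (2009). On the usefulness of Meyer wavelets for deconvolution and density estimation. arXiv:0902.2165.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P. and Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
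\item Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer.
\item Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24, 508--539.
\item Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. \emph{IEEE Trans. Inform. Theory}, 48, 734--747.
\item Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\item Gribonval, R., Blanchard, G., Keriven, N. and Traonmilin, Y. (2021). Compressive statistical learning with random feature moments. \emph{Math. Stat. Learn.}, 3, 113--164.
\item Han, Y., \"Ozg\"ur, A. and Weissman, T. (2018). Geometric lower bounds for distributed parameter estimation under communication constraints. \emph{Proc. COLT}.
\item Indyk, P. and Kapralov, M. (2014). Sample-optimal Fourier sampling in any constant dimension. \emph{Proc. FOCS}.
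\item Johnstone, I. M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. \emph{J. R. Stat. Soc. B}, 66, 547--573.
\item Lovett, S. and Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. \emph{Proc. FOCS}.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.}, 6, 556--571.
\item Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\item Nakos, V., Song, Z. and Wang, Z. (2019). (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. \emph{Proc. FOCS}.
\item Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. \emph{Ann. Statist.}, 27, 2033--2053.
\item Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
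\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 1025--1045.
\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{Proc. NIPS}.
\item Siegel, J. W. (2025). Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}}

\end{document}
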